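\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\TEST}{\textsf{TEST}}
\newcommand{\DRIVE}{\textsf{DRIVE}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tri}{$\rhd$\ }

\title{\LARGE \bf Carbon-Optimal Timely E-Truck Transportation with a Small Battery Reserve: Hardness and Faster Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carbon footprint optimization (CFO) asks for the route, speeds and charging schedule with which an electric truck meets a deadline at the least emission. Su, Lin, Chen and Zeng approximate the minimum within a factor $1+\epsilon$ using a battery that is $1+\epsilon$ times larger, in time that grows with the fifth power of the network size. We show that the extra battery alone suffices. Our deterministic algorithm meets the deadline and emits \emph{no more than the optimum} for the original battery. For trips with at most $K$ stops its ratio is $1-\Theta(\epsilon/K)$, which is tight. As in the earlier analysis, we need a bound on the length of the optimal route, a lower bound on a nonzero optimum, unrestricted waiting, and extra capacity that does not slow charging. We prove that neither of the last two can be dropped unless P=NP. Up to logarithms, the running time is smaller than the earlier one by a factor of at least $\epsilon^{-2}$. For fixed $K$ and $\epsilon$ it becomes \emph{near-linear} in the network size if the elevation range is bounded relative to the battery, minimum travel times are integers, and energy functions are Lipschitz.
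\end{abstract}

\section{Introduction}

An electric truck (e-truck) is only as clean as the electricity that it buys. The carbon intensity of that electricity differs between regions and from hour to hour. A carrier can therefore cut emissions by taking a detour, driving more slowly or postponing a charge. Each of these choices uses up time before the delivery deadline and changes what the battery allows later on.

We study the resulting carbon footprint optimization (CFO) problem, introduced by Su, Lin and Chen~\cite{follow}. They give a dual method on a stage-expanded graph, with an optimality gap that is bounded a posteriori; see also~\cite{journal}. To our knowledge, the best a priori guarantee is that of Su, Lin, Chen and Zeng~\cite{source}. They show that finding a feasible plan is NP-hard. They then compute an on-time plan with footprint at most $(1+\epsilon_F)\OPT$ for a battery that is enlarged by a factor $1+\epsilon_\beta$ and starts full. The running time is
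\begin{equation}\label{eq:old}
O\big(n^5k^2n_\pi\,\epsilon^{-5}\log\UB\big),\qquad \epsilon=\min\{\epsilon_F,\epsilon_\beta\},
\end{equation}
for $n$ nodes, $k$ stations, intensity curves with $n_\pi$ pieces, and an upper bound $\UB$ on the footprint. Their hardness result explains why a constraint is relaxed. It leaves open whether carbon must be lost as well, and how far \eqref{eq:old} can be reduced.

More is known for simpler problems. For restricted shortest paths with $m$ edges, Goel et al.~\cite{goel} attain the optimal cost while slightly exceeding the budget, in roughly $mn$ time. When both criteria may be approximated, this time was improved in~\cite{abk} and recently made near-linear by Ashvinkumar~\cite{ash}. These algorithms need nonnegative, additive weights. In CFO, energy can be negative, the battery saturates, and an arbitrarily small delay can miss a period of clean electricity. Algorithms for electric cars~\cite{strehler,energetic,mincost} model the battery, but not time-varying charging costs under a deadline. Our \textbf{contributions} are as follows.

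\tri In Sec.~\ref{sec:model}, we state the model, including two conventions that the analysis in~\cite{source} uses tacitly: waiting is unrestricted, and the extra capacity does not slow charging. We show that approximation is NP-hard if either is dropped.

\tri In Sec.~\ref{sec:alg}, we remove the carbon loss under these conventions, given a lower bound on a nonzero optimum. With battery $(1+\epsilon)B$, our plan is on time and at least as clean as every plan for battery $B$ with at most $K$ stops and $H$ road segments. The time is $\tO((mH^2K^3+kn_\pi K^5)/\epsilon^3)$. For the values $K=k$ and $H=n+k$ used in~\cite{source}, this improves \eqref{eq:old} by a factor of at least $\epsilon^{-2}$, up to logarithms.

\tri In Sec.~\ref{sec:fast}, we obtain the same guarantee in time $\tO(m(1+\rho)^2K^6/\epsilon^4+kn_\pi K^5/\epsilon^3)$, where $\rho B$ bounds the range of the truck's potential energy. Here minimum travel times must be integers and energy functions Lipschitz. On sparse networks with fixed $K$, $\rho$ and $\epsilon$, the exponent of $n$ thus falls from five to one.

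\section{Models and Problem Settings}\label{sec:model}

We use the model of~\cite{source}, with an explicit limit on the number of stops as in~\cite{follow}.

\textbf{Network and Energy Consumption.}
The highway network is a directed graph $G=(V,E)$ with $n$ nodes, $m\ge n-1$ road segments, and a set $V_c\subseteq V$ of $k$ stations. Crossing $e$ in time $t\in[t_e^{lb},t_e^{ub}]$, where $t_e^{lb}>0$, takes energy $c_e(t)$. The function $c_e$ is continuous and non-increasing. It may be negative and need not be convex. With battery capacity $B$, the state of charge (SoC) changes by
\begin{equation}\label{eq:soc}
\beta\ \mapsto\ \min\{B,\ \beta-c_e(t)\}.
\end{equation}
This map is non-decreasing and $1$-Lipschitz in $\beta$. A \emph{leg} is a possibly empty walk together with a travel time for each of its segments.

\textbf{Charging and Carbon Footprint.}
Station $v$ has a concave charging curve, whose inverse $\Psi_v$ is convex and increasing on $[0,B]$. At a \emph{stop}, the truck first waits for a time in $[t_w^{lb},t_w^{ub}]$. Then, starting at some moment $\tau$, it charges from its arrival SoC $x$ to some $y\in[x,B]$. This takes time $\Psi_v(y)-\Psi_v(x)$, which may not exceed $t_c^{ub}$, and emits $\pi_v(\tau)(y-x)$.

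The intensity $\pi_v$ includes the charging efficiency and takes values in $[0,\pi^{ub}]$. It has $n_\pi$ continuous monotone pieces, each containing its left endpoint. By scanning the pieces we can evaluate
\[
\nxt_v(\tau,p)=\min\{\tau'\in[\tau,T]:\ \pi_v(\tau')\le p\}
\]
in time $O(n_\pi)$, where $T$ is the deadline and $\min\emptyset=\infty$. As in~\cite{source}, arithmetic, rounding, and evaluating the given functions or their inverses take unit time.

\textbf{Carbon Footprint Optimization Problem.}
A \emph{plan} leaves the origin $s$ at moment $0$ with SoC $B$. It alternates between legs and stops, makes at most $K\ge1$ stops, and reaches the destination $d$ by moment $T$. Nodes and stations may be revisited. Its \emph{footprint} is the total emission of its stops. A plan is \emph{feasible} if its SoC never falls below $0$, and \emph{$\epsilon$-feasible} if its SoC never falls below $-\epsilon B$. After adding $\epsilon B$ to every SoC, the latter is a plan for an initially full battery of capacity $(1+\epsilon)B$, which is the relaxation of~\cite{source}. We call the extra energy the \emph{reserve}.

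Let $\OPT$ be the least footprint of a feasible plan with at most $H\ge K$ road segments. We call the instance feasible if such a plan exists, and then assume that the minimum is attained. The bound $H$ restricts only this benchmark, not our output. The analysis in~\cite{source} takes $K=k$ and $H=n+k$. We assume the following.

\begin{itemize}
\item[(A1)] Waiting is unrestricted: $t_w^{ub}\ge T$.
\item[(A2)] The reserve lies at the bottom of the charging curve: each $\Psi_v$ is given as a convex non-decreasing function on $[-\epsilon B,B]$. For example, the reserve may charge at the power available at SoC $0$.
\item[(A3)] A number $F^{lb}>0$ is known such that $\OPT=0$ or $\OPT\ge F^{lb}$.
\end{itemize}

If no cycle can have negative total energy, then $H=(K+1)n$ is no restriction. Indeed, after deleting a cycle from a leg, the truck arrives earlier and no emptier, and by (A1) it can wait for its original charging moment.

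Assumption (A3) fixes the scale of the objective, as the factor $\log\UB$ in \eqref{eq:old} implicitly does. The other two justify steps in the proof of \cite[Lemma~2]{source}. That proof lets an early truck wait for the optimal charging moment, and it takes a smaller charge to need no more time in the enlarged battery. Parts (a) and (b) below show that such conventions are necessary. Part (c) explains why Sec.~\ref{sec:fast} needs a further assumption.

\begin{theorem}\label{thm:hard}
Let $0<\epsilon\le1/8$.

(a) If $t_w^{ub}=0$ is allowed, it is NP-hard to find, for feasible instances, an $\epsilon$-feasible plan within any finite factor of $\OPT$.

(b) Suppose that, instead of (A2), the enlarged battery has SoC range $[0,(1+\epsilon)B]$ and the charging curves are continued concavely above $B$. Then it is NP-hard to find any on-time plan for this battery, even for feasible instances.

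(c) Consider a deterministic algorithm that accesses each $c_e$ by evaluating it and its inverse, returns only $\epsilon$-feasible plans, and returns one for every feasible instance. It needs $\Omega(n^2/\epsilon)$ evaluations in the worst case, even on a path with integer $t_e^{lb}$ and $B$-Lipschitz $c_e$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\section{An Algorithm without Carbon Loss}\label{sec:alg}

Like~\cite{source}, we search over a guess $\Omega$ of $\OPT$ with a test that has a driving phase and a charging phase. We run both phases once per stop, following the stages of~\cite{follow}.

The carbon loss is removed by a simple exchange. If the truck buys about $\epsilon B/K$ less energy at every stop, the reserve covers the shortfall. No stop of the optimal plan buys more than $B$, so each emission falls by a fraction of order $\epsilon/K$. This saving pays for all rounding of the objective. The speedup comes from treating all departure points in a single driving computation, and from reducing the charging phase to range-minimum queries.

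From now on $1/\epsilon$ is a positive integer. Any other $\epsilon\in(0,1]$ can be replaced by $1/\lceil1/\epsilon\rceil\ge\epsilon/2$. We set
\[
\gamma=\frac{\epsilon}{5(K+1)},\qquad \delta=\gamma B,\qquad W=\Big\lceil\frac{H}{K+1}\Big\rceil .
\]
The SoC grid $\mathcal B=\delta\mathbb Z\cap[-\epsilon B,B]$ has $O(1/\gamma)$ points and contains both endpoints. We write $\lfloor\cdot\rfloor_g$ and $\lceil\cdot\rceil_g$ for rounding to multiples of $g$. The notation $\tO$ hides polylogarithmic factors in $n$, $H$ and $1/\epsilon$, and one factor $\log\log(4+KB\pi^{ub}/F^{lb})$.

\textbf{Phase I: Driving between Stops.}
A \emph{driving routine} \DRIVE\ takes a table $D:V\times\mathcal B\to[0,T]\cup\{\infty\}$ of departure moments and returns a table $A$ of the same type. A leg \emph{starts from} $(u,y)$ if it leaves $u$ at moment $D(u,y)<\infty$ with SoC $y$. We require two properties for all $(v,x)\in V\times\mathcal B$.

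\begin{itemize}
\item[(D1)] If $A(v,x)<\infty$, the routine can produce, within its time bound, a leg that starts from some $(u,y)$, keeps the SoC at least $-\epsilon B$, and reaches $v$ by moment $A(v,x)$ with SoC at least $x$.
\item[(D2)] Let a leg with $\ell\le H$ segments start from some $(u,y)$, and put $w=1+\lfloor\ell/W\rfloor$. If it keeps the SoC at least $-\epsilon B+w\delta$ and reaches $v$ at moment $\tau\le T$ with SoC at least $x+w\delta$, then $A(v,x)\le\tau$.
\end{itemize}

Thus the routine may lose a little energy, but no time. A standard battery-expanded graph gives a first implementation.

\begin{lemma}\label{lem:drive}
There is a driving routine with running time $\tO(mH^2/\epsilon^2)$.
\end{lemma}

\begin{proof}
Let $g=\delta/W$. Create a node $(v,\beta)$ for each $v\in V$ and each of the $O(H/\epsilon)$ values $\beta\in g\mathbb Z\cap[-\epsilon B,B]$. For $e=(u,v)$, join $(u,\beta)$ to $(v,\beta')$ by an arc whose length is the least admissible $t$ with $c_e(t)\le\beta-\beta'$, if there is one. Add arcs of length zero from $(v,\beta)$ to $(v,\beta-g)$. Run Dijkstra's algorithm with initial labels $D$, discard labels above $T$, and read off $A$.

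Along any path, the true SoC is at least the recorded one, which gives (D1). For (D2), follow the leg and round the SoC down to a multiple of $g$ after each segment. Since \eqref{eq:soc} is $1$-Lipschitz, the total loss is at most $\ell g<w\delta$. Hence all the required nodes and arcs exist, and no arc is longer than the corresponding travel time.
\end{proof}

\textbf{Phase II: Waiting and Charging.}
For a guess $\Omega>0$, we count carbon in units of $\delta_F$, up to $R$ units, where
\[
\delta_F=\frac{\gamma\Omega}{24K},\qquad R=\frac{24K}{\gamma}-6K .
\]
Note that $R\delta_F=(1-\gamma/4)\Omega$. The set $\mathcal P$ of \emph{intensity caps} consists of the numbers $(\delta_F/B)(1+\gamma/2)^i$ for $i=0,1,\dots$, up to the first that is at least $\Omega/\delta$. It has $O(\gamma^{-1}\log\gamma^{-1})$ elements. Put $f_p(x)=\lfloor px/\delta_F\rfloor$. Charging from $x$ to $y>x$ under cap $p$ is billed
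\[
b_p(x,y)=f_p(y)-f_p(x)+1
\]
units, so that
\begin{equation}\label{eq:bill}
p(y-x)\le b_p(x,y)\,\delta_F\le p(y-x)+2\delta_F .
\end{equation}
For $\Omega=0$ we take $\mathcal P=\{0\}$, $\delta_F=R=0$ and $b_p\equiv0$.

The tables $D_i(v,y,r)$ and $A_i(v,x,r)$ hold departure and arrival moments after at most $i$ stops with total bill $r\in\{0,\dots,R\}$. Entries with any other $r$, and values above $T$, count as $\infty$. The charging step is
\begin{align}
D_{i+1}(v,y,r)=\min\Big\{&A_i(v,y,r),\ \Psi_v(y)+{}\nonumber\\
&\min_{p,x}N_p\big(v,x,r-b_p(x,y)\big)\Big\},\label{eq:charge}
\end{align}
where
\[
N_p(v,x,r')=\nxt_v\big(A_i(v,x,r')+t_w^{lb},\,p\big)-\Psi_v(x).
\]
The first term of \eqref{eq:charge} passes $v$ without stopping. The second is present only for $v\in V_c$. It ranges over $p\in\mathcal P$ and over $x\in\mathcal B$ with $x<y$ and $\Psi_v(y)-\Psi_v(x)\le t_c^{ub}$. Algorithm~\ref{alg:test} combines the two phases.

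\begin{algorithm}[tb]
\caption{$\TEST(\Omega)$}\label{alg:test}
\begin{algorithmic}[1]
\State Set all entries to $\infty$, except $D_0(s,B,0)\gets0$
\For{$i=0,\dots,K$}
  \For{$r=0,\dots,R$} \Comment{Phase I}
    \State $A_i(\cdot,\cdot,r)\gets\DRIVE(D_i(\cdot,\cdot,r))$
  \EndFor
  \If{$i<K$} \Comment{Phase II}
    \State Compute $D_{i+1}$ by \eqref{eq:charge}
  \EndIf
\EndFor
\If{some entry $A_i(d,-\epsilon B,r)$ is finite}
  \State \Return the plan of such an entry with least $r$
\EndIf
\State \Return NULL
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Assume (A1) and (A2).

(a) Every plan returned by $\TEST(\Omega)$ is $\epsilon$-feasible and has footprint at most $(1-\gamma/4)\Omega$.

(b) If the instance is feasible and $\OPT\le\Omega$, then $\TEST(\Omega)$ returns a plan with footprint at most $(1-\gamma/2)\OPT+\gamma\Omega/8$.
\end{lemma}

The proof is in Appendix~\ref{app:test}.

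\textbf{Main Algorithm and Performance Analysis.}
Algorithm~\ref{alg:main} first looks for a plan without emissions. It then bisects on the exponent of the guess, an idea that goes back to Hassin~\cite{hassin}.

\begin{algorithm}[tb]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\If{$\TEST(0)$ finds a plan} \Return it \EndIf
\State $lo\gets-1$
\State $hi\gets$ least integer $i\ge0$ with $2^iF^{lb}\ge KB\pi^{ub}$
\While{$hi-lo>1$}
  \State $i\gets\lfloor(lo+hi)/2\rfloor$
  \If{$\TEST(2^iF^{lb})=$ NULL} $lo\gets i$
  \Else\ $hi\gets i$
  \EndIf
\EndWhile
\State \Return $\TEST(2^{hi}F^{lb})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $1/\epsilon$ be a positive integer. On every feasible instance, Algorithm~\ref{alg:main} with any driving routine returns an $\epsilon$-feasible plan. In particular, the plan meets the deadline and makes at most $K$ stops. Its footprint $F$ satisfies
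\begin{equation}\label{eq:ratio}
F\le\Big(1-\frac{\epsilon}{20(K+1)}\Big)\OPT\le\OPT .
\end{equation}
\end{theorem}

\begin{proof}
If $\TEST(0)$ finds a plan, then $F=0$. Otherwise $\OPT>0$ by Lemma~\ref{lem:test}(b), so $F^{lb}\le\OPT\le KB\pi^{ub}$. By the same lemma, two invariants hold throughout the search: $\OPT>2^{lo}F^{lb}$, and the test succeeds at $2^{hi}F^{lb}$. The final guess $\Omega$ therefore yields a plan and satisfies $\Omega<2\,\OPT$.

If $\Omega<\OPT$, then Lemma~\ref{lem:test}(a) gives $F\le(1-\gamma/4)\OPT$. Otherwise Lemma~\ref{lem:test}(b) gives $F\le(1-\gamma/2)\OPT+\gamma\,\OPT/4$. Both bounds equal the one in \eqref{eq:ratio}.
\end{proof}

\begin{theorem}\label{thm:time}
If \DRIVE\ takes time $t_D$, then Algorithm~\ref{alg:main} takes time $\tO(t_DK^3/\epsilon+kn_\pi K^5/\epsilon^3)$. With the routine of Lemma~\ref{lem:drive}, this is
\[
\tO\big((mH^2K^3+kn_\pi K^5)/\epsilon^3\big).
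\]
\end{theorem}

\begin{proof}
There are $O(\log\log(4+KB\pi^{ub}/F^{lb}))$ tests. Each makes $O(KR)=O(K^3/\epsilon)$ calls to \DRIVE. This also covers the first term of \eqref{eq:charge} and the recovery of the $K+1$ legs.

For the second term, fix $i$, $v$ and $p$, and compute the $O((R+1)/\gamma)$ values $N_p(v,x,r')$. The pair $(x,r')$ contributes to $(y,r)$ exactly when
\[
r'-f_p(x)=r-f_p(y)-1
\]
and $x$ lies in an interval determined by $y$. Group the pairs by the key $r'-f_p(x)$, sort each group by $x$, and build a range-minimum tree on it. For $\Omega=0$, use a single group. Each $(y,r)$ now needs one query, which takes logarithmic time. Summing over $i$, $v$ and $p$ gives $\tO(Kk|\mathcal P|n_\pi R/\gamma)=\tO(kn_\pi K^5/\epsilon^3)$.
\end{proof}

For $K=k$ and $H=n+k$, the bound is $\tO((mn^2k^3+k^6n_\pi)/\epsilon^3)$. Since $m\le n^2$ and $k\le n$, it is at most $\tO(n^5k^2n_\pi/\epsilon^3)$; compare \eqref{eq:old}.

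The ratio in \eqref{eq:ratio} is tight up to the constant $20$. Take a path of $K+1$ segments that each consume $B$, a station of intensity $1$ at every inner node, and a loose deadline. Then $\OPT=KB$, and every $\epsilon$-feasible plan emits at least $KB-\epsilon B=(1-\epsilon/K)\OPT$.

\textbf{Discussion on the reserve.}
A ratio below one is possible because the initial charge, reserve included, is not billed. The same accounting is used in~\cite{source}. The reserve cannot be removed, since finding a feasible plan is NP-hard~\cite[Theorem~1]{source}.

Theorem~\ref{thm:main} can also be used without violating any physical constraint. For a battery of true capacity $B'$, set $B=B'/(1+\epsilon)$ and measure the SoC from $\epsilon B$ above empty. The true charging curves then satisfy (A2). If some plan with at most $H$ segments always keeps $\epsilon B$ in the battery, our plan can be driven as it stands, and it is at least as clean as every such plan.

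Finally, if $F^{lb}>0$ is chosen arbitrarily and (A3) fails, the same proof gives $F\le\max\{\OPT,F^{lb}\}$.

\section{A Near-Linear Time Driving Phase}\label{sec:fast}

The factor $H^2$ in Lemma~\ref{lem:drive} arises because rounding errors add up along a leg. We now make them cancel, under two more assumptions.

\begin{itemize}
\item[(B1)] We are given $h:V\to[0,\rho B]$ such that the \emph{reduced energy} $\bar c_e(t)=c_e(t)+h(u)-h(v)$ is nonnegative for every $e=(u,v)$ and every admissible $t$.
\item[(B2)] Each $t_e^{lb}$ is an integer, and each $c_e$ is $\Lambda$-Lipschitz.
\end{itemize}

Such potentials are a standard tool for negative energies; see, e.g.,~\cite{energetic}. By conservation of energy, the gravitational energy of the truck is a valid choice of $h$. For the $36$-ton, $300$ kWh truck of~\cite{source}, an elevation range of $3000$ m gives $\rho\approx1$. Under (B2), all decisions remain continuous. In this section $\tO$ also hides polylogarithmic factors in $T$, $\Lambda/B$ and $\rho$, so the time unit can be very small.

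Our starting point is Ashvinkumar's method~\cite{ash}. It replaces a resource by a coarse random counter, solves the resulting decision process layer by layer with Dijkstra's algorithm, and recovers a path by conditional expectations. He approximates every resource, and his resources are nonnegative and constrained only in total. We must keep time exact and respect both battery limits at every node. We therefore randomize only the energy, and we minimize the expected arrival moment.

\textbf{Speed Options.}
Put $C=(2+\rho)B$ and $\theta=1/\lceil1+32H\Lambda/\delta\rceil$. Consider the thresholds
\[
\frac{\delta}{32H}\Big(1+\frac{\delta}{16C}\Big)^i,\qquad i=0,1,\dots,
\]
up to the first that is at least $C$. For each segment $e$ and each threshold, take the least admissible $t$ for which $\bar c_e(t)$ is at most the threshold, if there is one. We call $\lfloor t\rfloor_\theta$ an \emph{option} of $e$. Options are admissible because $t_e^{lb}$ is a multiple of $\theta$. Each segment has $\tO((1+\rho)/\gamma)$ options.

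\textbf{Integer Moments.}
If $D$ has no finite entry, we return $A\equiv\infty$. Otherwise its finite entries have $J\le n|\mathcal B|$ distinct residues modulo $\theta$. List the nonnegative reals with these residues in increasing order, and give them the \emph{codes} $0,1,2,\dots$. Driving for an option $t$ adds the positive integer $\hat t=Jt/\theta$ to the code. The listed moments up to $T$ have the codes $0,\dots,U-1$, for some $U\le J(T/\theta+1)$. Let $\hat D$ be the table $D$ written in codes.

\textbf{The Dynamic Program.}
Set
\[
\sigma=\frac\delta8,\quad Q=\lceil\log_2(8U)\rceil,\quad \lambda=\frac{2Q}{\sigma},\quad g=\frac{\sigma}{6\lambda C}.
\]
A \emph{state} is a pair $(v,z)$ whose \emph{level} $z\in g\mathbb Z$ is at least $\underline z_v=\lceil h(v)-\epsilon B\rceil_g$. The level stands for the value of $\beta+h(v)$ that the rest of the leg requires. A state is \emph{live} if $z\le B+h(v)-\delta/4$. For real $z'$, let $[z']$ be the random variable on $\{\lfloor z'\rfloor_g,\lceil z'\rceil_g\}$ with mean $z'$.

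We put $L(v,z)=U$ for states that are not live. For live states, we require $L(v,z)$ to be the minimum of the following terms:
\begin{subequations}\label{eq:dp}
\begin{align}
&L(v,z+g),\label{eq:up}\\
&\hat D(v,y)\quad\text{for }y\in\mathcal B\text{ with }z\le y+h(v)-\delta/4,\label{eq:stop}\\
&\hat t+\mathbb E\,L\big(u,[\max\{\underline z_u,\ z+\bar c_e(t)\}]\big),\label{eq:move}
\end{align}
\end{subequations}
where \eqref{eq:move} ranges over all $e=(u,v)$ and all options $t$ of $e$. Each expectation is a weighted average of at most two numbers, so the computation is deterministic. Finally, $A(v,x)$ is the moment with code
\begin{equation}\label{eq:out}
\big\lfloor L\big(v,\lceil x+h(v)\rceil_g\big)+\tfrac14\big\rfloor
\end{equation}
if this code is below $U$, and $A(v,x)=\infty$ otherwise.

\begin{lemma}\label{lem:fast}
Under (B1) and (B2), a solution of \eqref{eq:dp} can be computed in time $\tO(m(1+\rho)^2/\gamma^3)$, and \eqref{eq:out} defines a deterministic driving routine with this running time.
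\end{lemma}

The proof is in Appendix~\ref{app:fast}.

\begin{theorem}\label{thm:fast}
Assume (A1)--(A3), (B1) and (B2). The guarantee of Theorem~\ref{thm:main}, with $\OPT$ taken over all feasible plans with at most $K$ stops, can be achieved deterministically in time
\[
\tO\big(m(1+\rho)^2K^6/\epsilon^4+kn_\pi K^5/\epsilon^3\big).
\]
\end{theorem}

\begin{proof}
By (B1), no cycle has negative energy, so $H=(K+1)n$ is no restriction. Use the routine of Lemma~\ref{lem:fast} in Theorems~\ref{thm:main} and~\ref{thm:time}.
\end{proof}

The instances in Theorem~\ref{thm:hard}(c) satisfy (B2), and they satisfy (B1) with a common $h$ and $\rho=O(n)$. In this model of computation, a deterministic near-linear bound must therefore depend on $\rho$.

\section{Concluding Remarks}

Under (A1)--(A3), an arbitrarily small battery reserve is the only concession needed to match the optimal footprint in polynomial time. Under (B1) and (B2) as well, the time is near-linear in the network size for fixed $K$, $\rho$ and $\epsilon$. These are worst-case results: the constants are large, and we have not tested the algorithms on road data. Natural next steps are to lower the powers of $K$, and to treat the model of~\cite{follow} in which the intensity varies during a single charge.

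\appendix

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

For (a) and (b) we reduce from Subset Sum, with positive integers $a_1,\dots,a_N$ of total $a$ and an integer target $1\le b\le a$. We use a chain of $N$ gadgets. Gadget $i$ offers two routes with fixed speeds: a fast one of duration $2$ and a slow one of duration $2+a_i$. There is one station, $K=1$, $H=n$, $t_w^{lb}=0$ and $t_c^{ub}=T$.

\emph{(a)} The chain consumes no energy. It is followed by a segment to the station and a segment from there to $d$, each of duration $1$ and energy $B$. A full charge takes time $1$, and $T=2N+a+3$, so the instance is feasible. Let $\pi(\tau)=|\tau-(2N+1+b)|$.

Every $\epsilon$-feasible plan buys a positive amount of energy. Since $t_w^{ub}=0$, it starts charging on arrival. Its footprint is therefore zero exactly when the $a_i$ of its slow routes sum to $b$. If such a subset exists, then $\OPT=0$, and an algorithm with a finite ratio must find one.

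\emph{(b)} Let $B=b$. A segment of duration $1$ and energy $B$ leads from $s$ to the station, and the chain leads on to $d$. In gadget $i$, the fast route consumes $a_i$ and the slow route nothing. The charging curve rises linearly to $B$ in time $1/4$ and has slope $1/2$ afterwards. Let $T=5/4+2N+a-b$. If some subset sums to $b$, then the instance is feasible: charge fully and take the corresponding fast routes.

Conversely, take an on-time plan for the enlarged battery. Let it charge for time $t$, and let the $a_i$ of its fast routes sum to $a'$. The deadline gives $a'\ge b+t-1/4$. The truck reaches the station with SoC $\epsilon B\le B$, so it leaves with at most $B+t/2$, and $a'\le b+t/2$. Hence $t\le1/2$ and $|a'-b|\le1/4$, which forces $a'=b$.

\emph{(c)} Let $N$ be large and even. Take a path without stations. Its first and last segments have duration $1$, and they consume $B/2$ and $(1/2+2\epsilon)B$ respectively. Between them lie $N$ pairs of segments, each segment having $c(t)=(2-t)B/4$ on $[1,3]$. Let $T=4N+2$. Every on-time plan consumes at least $(1+2\epsilon)B$, so the algorithm returns no plan.

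Choose $M=\lfloor N/(32\epsilon)\rfloor$ disjoint open intervals of width $64\epsilon/N$ in $[1,3]$. Each evaluation reveals one point of one function, so it touches at most one interval of one segment. Suppose there are fewer than $NM/2$ evaluations. Then we can choose $N/2$ pairs whose first segment has an untouched interval. In each of these intervals, lower $c$ by $4\epsilon B/N$ at the midpoint and interpolate linearly to the endpoints. The functions remain strictly decreasing and $B$-Lipschitz. All evaluations have the same answers as before, so the algorithm again returns no plan.

However, the new instance is feasible. In each modified pair, use the midpoint $t$ and then $4-t$. Use time $2$ on the other paired segments. Along the pairs the SoC stays in $[B/4,\,3B/4+2\epsilon B]\subseteq[0,B]$, and it equals $(1/2+2\epsilon)B$ before the last segment. This contradiction shows that $NM/2=\Omega(n^2/\epsilon)$ evaluations are needed. \qed

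\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

\emph{(a)} We show by induction that every finite entry $\tau$ of $D_i$ or $A_i$ at $(v,x,r)$ yields a partial plan with the following properties. It makes at most $i$ stops, keeps the SoC at least $-\epsilon B$, emits at most $r\delta_F$, and ends at $v$ by moment $\tau$ with SoC at least $x$.

This is clear for $D_0$. It passes from $D_i$ to $A_i$ by (D1), because a truck that starts a leg earlier and fuller remains no later and no emptier. The first term of \eqref{eq:charge} changes nothing.

Consider the second term, attained at $(p,x)$, and let $x'\ge x$ be the true arrival SoC. If $x'\ge y$, skip the stop. Otherwise wait until the moment given by $\nxt_v$. This wait lies in $[t_w^{lb},T]$, so (A1) permits it. Then charge from $x'$ to $y$. This takes time at most $\Psi_v(y)-\Psi_v(x)\le t_c^{ub}$, and by \eqref{eq:bill} it emits at most $b_p(x,y)\delta_F$. The induction is complete, and (a) follows from $r\le R$.

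\emph{(b)} Take an optimal plan with stops $1,\dots,\kappa$ and legs $0,\dots,\kappa$, where $\kappa\le K$. Leg $j$ leads from $v_j$ to $v_{j+1}$ and has $\ell_j$ segments. It starts with SoC $y_j$ and ends with SoC $x_{j+1}$. Stop $j$ buys $q_j=y_j-x_j\in[0,B]$, starting at moment $\tau_j$, at intensity $p_j$. With $w_j=1+\lfloor\ell_j/W\rfloor$, we have $\sum_jw_j\le2(K+1)$.

\emph{Rounded SoC values.} Starting from $\hat y_0=B$, define
\begin{align*}
\Delta_j&=y_j-\hat y_j,\\
\hat x_{j+1}&=\lfloor x_{j+1}-\Delta_j\rfloor_\delta-w_j\delta,\\
\hat q_j&=\max\{0,\ \lfloor q_j\rfloor_\delta-\delta\},\qquad \hat y_j=\hat x_j+\hat q_j .
\end{align*}
Since $\gamma q_j\le\delta$, we have
\begin{equation}\label{eq:q}
q_j-2\delta\le\hat q_j\le(1-\gamma)q_j .
\end{equation}
Hence $\Delta_0=0$ and $0\le\Delta_{j+1}\le\Delta_j+(w_j+3)\delta$. It follows that, for all $j\le\kappa$,
\begin{equation}\label{eq:deficit}
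\Delta_j+(w_j+1)\delta\le5(K+1)\delta=\epsilon B .
\end{equation}
In particular, $-\epsilon B\le\hat x_j\le x_j$ and $\hat x_j\le\hat y_j\le y_j$, so all the rounded values lie in $\mathcal B$.

\emph{Bills.} If $\Omega=0$, then every stop with $\hat q_j>0$ has $p_j=0$, and we put $\hat p_j=0$. Now let $\Omega>0$. A stop with $\hat q_j>0$ has $q_j\ge\delta$, so $p_j\le\Omega/\delta$. The least cap $\hat p_j\ge p_j$ therefore exists, and
\[
\hat p_j\le(1+\gamma/2)p_j+\delta_F/B .
\]
In both cases, let $r_j$ be the sum of $b_{\hat p_i}(\hat x_i,\hat y_i)$ over the stops $i\le j$ with $\hat q_i>0$. By \eqref{eq:bill} and \eqref{eq:q},
\begin{align}
r_\kappa\delta_F&\le(1+\gamma/2)(1-\gamma)\OPT+3K\delta_F\nonumber\\
&\le(1-\gamma/2)\OPT+\gamma\Omega/8 .\label{eq:total}
\end{align}
Since $\OPT\le\Omega$, we get $r_j\le r_\kappa\le R$ for all $j$.

\emph{Moments.} We show by induction that $D_j(v_j,\hat y_j,r_j)$ is at most the moment at which the optimal plan starts leg $j$. This holds for $j=0$.

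Drive leg $j$ from SoC $\hat y_j$ instead of $y_j$. The SoC is then lower by at most $\Delta_j$ at every node. By \eqref{eq:deficit} it stays at least $-\epsilon B+w_j\delta$, and by the definition of $\hat x_{j+1}$ it ends at least at $\hat x_{j+1}+w_j\delta$. So by (D2), $A_j(v_{j+1},\hat x_{j+1},r_j)$ is at most the optimal plan's arrival moment.

Now let $i=j+1\le\kappa$. If $\hat q_i=0$, the first term of \eqref{eq:charge} completes the step. Otherwise use the second term with $p=\hat p_i$ and $x=\hat x_i$. The moment $\tau_i$ is a candidate in the definition of $\nxt_{v_i}$, so charging starts no later than $\tau_i$. By (A2), monotonicity and convexity of $\Psi=\Psi_{v_i}$ give
\[
\Psi(\hat y_i)-\Psi(\hat x_i)\le\Psi(\hat x_i+q_i)-\Psi(\hat x_i)\le\Psi(y_i)-\Psi(x_i).
\]
The charge is thus admissible and ends no later than the optimal one, which completes the induction.

For the last leg, (D2) also applies with the smaller target $x=-\epsilon B$. Hence $A_\kappa(d,-\epsilon B,r_\kappa)\le T$, and the test returns a plan with bill at most $r_\kappa$. By the proof of (a) and by \eqref{eq:total}, its footprint is as claimed. \qed

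\subsection{Proof of Lemma~\ref{lem:fast}}\label{app:fast}

\emph{Step 1: Computing $L$.}
We process the levels in decreasing order. At level $z$, every term of \eqref{eq:dp} is already known, except those of the form
\[
\hat t+(1-\alpha)L(u,z)+\alpha L(u,z+g),\qquad0\le\alpha<1,
\]
with $(u,z)$ live. Give each live state of this level the minimum of its known terms as its key. Repeatedly fix a state of least key, and use the terms that depend on it to lower the other keys.

By \eqref{eq:up}, the fixed value satisfies $L(u,z)\le L(u,z+g)$, so each such term exceeds $L(u,z)$. Values are therefore fixed in non-decreasing order, and no later term undercuts a fixed value. The result solves \eqref{eq:dp}. It is non-decreasing in $z$, and $0\le L\le U$.

Each node has $O(B/g)=\tO((1+\rho)/\gamma^2)$ live states. Multiplying by the number of options and summing over the segments gives the claimed time.

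\emph{Step 2: Controlling the rounding error.}
A \emph{trajectory} starts at a live state and makes two kinds of steps. It either raises the level by $g$, or moves backward over a segment as in \eqref{eq:move}, to a possible value of $[z']$, where $z'=\max\{\underline z_u,z+\bar c_e(t)\}$. The \emph{error} of such a move is $\xi=[z']-z'$, so $|\xi|\le g$. Taking sums and products over the moves made so far, let
\[
S=\sum\xi,\qquad X=\tfrac12\prod(1+\lambda\xi)+\tfrac12\prod(1-\lambda\xi).
\]
Initially $X=1$. Since $\lambda g\le1/2$, $X$ stays positive. Since $\mathbb E\,\xi=0$, a randomly rounded move preserves $X$ in expectation.

\emph{Claim.} Suppose that all states of a trajectory, except possibly the last, are live, and that $X<4U$ after every step. Then $|S|<\sigma$ after every step.

Suppose not, and consider the first step with $|S|\ge\sigma$. There $|S|\le\sigma+g$. Levels never decrease, and a positive error is at most the rise in level during its move. All live levels lie in an interval of length $C$, so the positive errors sum to at most $C+g$. Therefore
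\[
\sum|\xi|\le2(C+g)+|S|\le3C .
\]
Using $1+\zeta\ge e^{\zeta-\zeta^2}$ for $|\zeta|\le1/2$, together with $\xi^2\le g|\xi|$, we obtain
\[
X\ge\tfrac12\exp\big(\lambda\sigma-3\lambda^2gC\big)=\tfrac12e^{Q}\ge4U .
\]
This contradiction proves the claim.

In the remaining steps, a leg has nodes $v_0,\dots,v_\ell$, initial SoC $y$, and SoC $\beta_j$ at $v_j$. Write $Z_j=\beta_j+h(v_j)$, and let $\bar c(i,j)$ be the reduced energy used between $v_i$ and $v_j$. Put $B_0=y$ and $B_i=B$ for $i\ge1$. Unrolling \eqref{eq:soc} gives
\begin{equation}\label{eq:unroll}
Z_j=\min_{i\le j}\big\{B_i+h(v_i)-\bar c(i,j)\big\},
\end{equation}
and
\begin{equation}\label{eq:drop}
Z_j+\bar c(i,j)\le Z_i\qquad\text{for } i\le j.
\end{equation}

\emph{Step 3: Property (D1).}
Let $A(v,x)<\infty$. Start a trajectory at $(v,\lceil x+h(v)\rceil_g)$. The value $L_0$ of this state satisfies $L_0+1/4<U$. We track
\[
Y=(\text{sum of }\hat t\text{ so far})+L(\text{current state})+X/4,
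\]
which initially equals $L_0+1/4$.

At each state, follow a term that attains the minimum in \eqref{eq:dp}. For \eqref{eq:up}, raise the level, which leaves $Y$ unchanged. For \eqref{eq:move}, random rounding would preserve $Y$ in expectation, so choose an outcome that does not increase $Y$. For \eqref{eq:stop}, halt. Since $Y<U$ throughout, every state is live and $X<4U$. By the claim, $|S|<\sigma$ throughout.

A step that does not raise the level lowers $L$ by at least $\hat t$, because $L$ is non-decreasing in the level. So no state repeats, and the procedure halts within the time bound at some term $\hat D(u,y)$. Read forward, the trajectory is a leg that starts from $(u,y)$. Its arrival code is an integer that is at most $Y\le L_0+1/4$. Hence it arrives by $A(v,x)$.

Let $z_i$ be the last level of the trajectory at position $i$ of this leg. For $i\le j$, the errors between the two positions sum to more than $-2\sigma=-\delta/4$, so
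\[
z_i\ge z_j+\bar c(i,j)-\delta/4 .
\]
Liveness and the condition in \eqref{eq:stop} give $z_i\le B_i+h(v_i)-\delta/4$. By \eqref{eq:unroll}, $Z_j\ge z_j$ for every $j$. Since $z_j\ge h(v_j)-\epsilon B$ and $z_\ell\ge x+h(v)$, property (D1) follows.

\emph{Step 4: Property (D2).}
Take a leg as in (D2). We use only that $w\ge1$. By \eqref{eq:drop}, its total reduced energy is at most $C$. Replace each travel time $t$ by the option that belongs to the least threshold not below $\bar c_e(t)$. This option is at most $t$. By (B2) and the choice of $\theta$, it raises the energy of the segment by at most
\[
\frac{\delta}{16C}\,\bar c_e(t)+\frac{\delta}{16H}.
\]
These increases total at most $\delta/8$. The new leg thus satisfies $\beta_j\ge-\epsilon B+7\delta/8$ for all $j$, and $\beta_\ell\ge x+7\delta/8$. It arrives no later than $\tau$, at a moment with some code $\hat\tau<U$.

Follow the new leg backward from the level $z_\ell=\lceil x+h(v)\rceil_g$, with independent random roundings, and let $z_i$ be the level at $v_i$. Abort as soon as $X\ge4U$. By Ville's inequality, a nonnegative martingale that starts at $1$ reaches $4U$ with probability at most $1/(4U)$.

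We show by downward induction on $i$ that, unless the process has aborted,
\begin{equation}\label{eq:live}
z_i\le Z_i-\delta/4 .
\end{equation}
The earlier states are live by the induction hypothesis, so the claim gives $|S|<\sigma$ up to the present step. Let $j\ge i$ be the least index with $j=\ell$ or $z_j=\underline z_{v_j}$. In either case, $z_j\le Z_j-7\delta/8+g$. In the moves from position $j$ to position $i$, the maximum in \eqref{eq:move} is attained by its second argument. Using \eqref{eq:drop}, we get
\[
z_i\le z_j+\bar c(i,j)+2\sigma\le Z_i-5\delta/8+g .
\]
Since $g\le\delta/8$, this proves \eqref{eq:live}.

Hence every move starts at a live state, where $L$ is at most the term \eqref{eq:move}. A run that does not abort ends in a state with $L\le\hat D(u,y)$, by \eqref{eq:live} for $i=0$ and \eqref{eq:stop}. A run that aborts ends in a state with $L\le U$. Taking expectations over the at most $\ell$ moves gives
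\[
L(v,z_\ell)\le\hat\tau+U\cdot\frac1{4U}=\hat\tau+\frac14 .
\]
Since $\hat\tau$ is an integer, the code \eqref{eq:out} is at most $\hat\tau$. Therefore $A(v,x)\le\tau$. \qed

\end{document}
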